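# Irreducible Prediction Error in Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit of the minimax error in predicting choice probabilities for every model of random continuous preferences with menus of a fixed size $m$ and almost surely no ties. Forecasts are allowed to lie outside the model. In Euclidean distance the limit is $\sqrt{1-1/r}$, where $r\in\{1,\dots,m\}$ is a combinatorial invariant of the model. For $r\ge2$ it is approached at rate $1/n$ up to logarithmic factors, and for $2\le r<m$ this rate cannot be improved in general. We also give a formula for the limit under every bounded incentive compatible scoring rule.

**Keywords:** Statistical Learning; Stochastic Choice; Scoring Rules; List Learning

**2010 Mathematics Subject Classification:** 62C20; 62G05

## 1 Introduction

An analyst observes $n$ individuals, each choosing once from a menu of $m$ alternatives, and must forecast market shares on a new menu. She knows that all preferences belong to a class $\mathcal P$. She knows neither their distribution nor that of the menus. We ask how much error she must accept in the worst case, however large her sample is.

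The paper *Prediction and Stochastic Choice*, henceforth [PSC], gives two answers. If $\mathcal P$ has finite VC dimension, the error tends to zero. If $\mathcal P$ is monotone and strictly shatters arbitrarily many pairs, then, under a full support condition, the worst case expected Euclidean error is at least $1/\sqrt2$ ([PSC], Proposition 4.2). Ignoring the data and forecasting equal shares guarantees $\sqrt{1-1/m}$. For $m>2$, this leaves open where a given model lies between the two constants, and whether data are of any use in a non-predictable model.

We settle both questions. Say that a model has *level* $r$ if its preferences can combine $r$ possible choices per menu freely across arbitrarily many menus, but cannot do so with $r+1$. We assume that preferences are continuous, that ties have probability zero, and that the analyst may report any probability vector. The main result of the paper (Proposition 4.1) is that the minimax Euclidean error converges to $\sqrt{1-1/r}$. The only possible limits are therefore
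$$0,\quad \sqrt{1/2},\quad \sqrt{2/3},\quad\dots,\quad\sqrt{1-1/m}.$$
The limit is $1-1/r$ for quadratic and total variation error, and $\log r$ for Kullback–Leibler divergence.

The difficulty lies in the upper bounds, because the population is heterogeneous. An individual's choices can be confined to a shortlist of $r$ alternatives per menu. However, shortlists differ across individuals, nobody is observed twice, and all $m$ alternatives may have positive shares. We show that, for $r\ge2$, the uniform distribution on a *single* shortlist already predicts the whole population with quadratic error at most $1-1/r$. The analyst can thus select one shortlist instead of estimating a distribution over them. Her error exceeds the limit by $O(D\log^2 n/n)$ for fixed $m$, where $D$ is a generalised VC dimension.

For each $2\le r\le m$ we construct a class of level $r$ that meets all the hypotheses of the lower bound in [PSC]. The case $r=2$ shows that the constant $1/\sqrt2$ cannot be raised for any menu size. The cases $r<m$ show that a term of order $D/n$ is necessary. Among familiar models, single-peaked preferences have level 2, while max-min expected utility with three states has level $m$.

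For general scoring rules, the level does not determine the error. We show that a finer invariant does, for every bounded incentive compatible rule (Proposition 4.3). Finally, the formal definition in [PSC] requires forecasts to belong to the model. Under that requirement $1/\sqrt2$ remains the best constant, but a continuum of limits becomes possible (Proposition 4.4).

**Related Literature** The closest work concerns list learning. The dimensions that define the level are due to Daniely et al. [2015]. Charikar and Pabbaraju [2023] characterise the classes that can be learned with lists of a given size, and Pabbaraju [2026] sharpens the sample complexity. The thresholds $1-1/r$ appear in multiclass boosting (Brukhim et al. [2023]), and Bressan et al. [2024] extend them to cost-sensitive losses. Logarithms of integers arise similarly as values of maximal pattern entropy (Huang and Ye [2009]; see also Kerr and Li [2007]).

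For a single deterministic chooser, our limiting Euclidean error follows readily from list learnability. Our contribution concerns arbitrary mixtures, where the object to be predicted is a probability vector that is never observed.

Several tools are borrowed. The covering lemma adapts the disambiguation argument of Alon et al. [2021] to lists. Treating the new menu symmetrically with the sample goes back to Haussler et al. [1994]. We also use exponential weights (Cesa-Bianchi and Lugosi [2006]), Maurey's sampling argument, and an information bound in the manner of Yang and Barron [1999].

Section 2 sets up the problem. Section 3 defines the level and constructs prediction methods. Section 4 contains the main results and the examples. The remaining proofs are in the appendix.

## 2 Model

Let $X\subseteq\mathbb R^k$ be a closed set of alternatives and let $A=\{1,\dots,m\}$, with $m\ge2$. A menu is a tuple $x=(x_a)_{a\in A}$ of distinct alternatives. Menus range over a nonempty Borel set $\mathcal X$. In examples, $\mathcal X$ contains all menus unless we say otherwise.

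Let $\mathcal P$ be a class of continuous preferences on $X$, with the topology of closed convergence. A Borel probability measure $\mu$ on $\mathcal P$ is *regular* if, for each $x\in\mathcal X$, $\mu$-almost every preference has a unique best alternative in $x$. We assume that a regular measure exists. Each regular $\mu$ defines choice probabilities
$$\sigma_a(x;\mu)=\mu\{\succsim\;:\;x_a\succ x_b\text{ for all }b\ne a\}.$$
The *model* $\Sigma_{\mathcal P}$ consists of all these functions.

We write $e_a$ for the vertices of the simplex $\Delta(A)$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

### 2.1 Data Generating Process

Nature selects $\pi\in\Delta(\mathcal X)$ and $\sigma\in\Sigma_{\mathcal P}$. The data $z^n$ consist of $n$ independent pairs $(x^i,a_i)$, with $x^i\sim\pi$ and $a_i\sim\sigma(x^i)$. The forecast is evaluated at an independent menu $x\sim\pi$.

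### 2.2 Prediction

A prediction method assigns a forecast $\hat\sigma(z^n)(x)\in\Delta(A)$ to the data and the new menu. It is Borel measurable and may be randomised. Except in Section 4.4, we do not require $\hat\sigma(z^n)\in\Sigma_{\mathcal P}$. Our lower bounds remain valid if this is required.

For a divergence $d(q,s)\ge0$ between a forecast $q$ and the truth $s$, the minimax error is
$$R_n(d)=\inf_{\hat\sigma}\ \sup_{\pi,\sigma}\ \mathbb E\,d\big(\hat\sigma(z^n)(x),\sigma(x)\big).$$
We use four standard divergences.

| Divergence | $d(q,s)$ | $v_d(j)$ |
|---|---|---|
| Quadratic | $\Vert q-s\Vert^2$ | $1-1/j$ |
| Euclidean | $\Vert q-s\Vert$ | $\sqrt{1-1/j}$ |
| Total variation (TV) | $\frac12\Vert q-s\Vert_1$ | $1-1/j$ |
| Kullback–Leibler (KL) | $\sum_a s_a\log(s_a/q_a)$ | $\log j$ |

The last column is the error in guessing one of $j$ equally likely choices. That is, for nonempty $L\subseteq A$,
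$$\min_q\frac1{|L|}\sum_{a\in L}d(q,e_a)=v_d(|L|).\tag{2.1}$$
For the first two rows, project $q$ onto the affine hull of $\{e_a:a\in L\}$ and use symmetry and convexity. For the last two, $d(q,e_a)$ equals $1-q_a$ and $-\log q_a$ respectively, and $\sum_{a\in L}q_a\le1$.

## 3 Prediction methods

### 3.1 Dimension and Level

For menus $\mathbf x=(x^1,\dots,x^N)$ and $y\in A^N$, let $Q(\mathbf x,y)$ be the set of preferences whose unique best alternative in $x^i$ has index $y_i$, for every $i$. This set is open in $\mathcal P$. The set of *patterns* on $\mathbf x$ is
$$T(\mathbf x)=\{y\in A^N:\ \mu(Q(\mathbf x,y))>0\text{ for some regular }\mu\}.$$
For $T\subseteq A^N$, let $\operatorname{conv}T$ be the convex hull of the vectors $(e_{y_1},\dots,e_{y_N})$ with $y\in T$.

**Lemma 3.1.** *The following hold.*

1. *The set of vectors $(\sigma(x^i))_{i\le N}$ with $\sigma\in\Sigma_{\mathcal P}$ equals $\operatorname{conv}T(\mathbf x)$.*
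2. *The patterns on a subsequence of $\mathbf x$ are exactly the restrictions of the patterns on $\mathbf x$.*
3. *The map $\mathbf x\mapsto T(\mathbf x)$ is Borel.*
4. *If some regular measure has full support, then $y\in T(\mathbf x)$ if and only if $Q(\mathbf x,y)\neq\emptyset$.*

*Proof.* See Section 6.1. ∎

**Definition 3.1.** For $1\le j\le m$, let $D_j$ be the supremum of the $N$ for which some $T(\mathbf x)$ contains a product $L_1\times\dots\times L_N$ with every $|L_i|=j+1$. Set $D_j=0$ if there is no such product. The *level* of the model is the least $r$ with $D_r<\infty$.

The level is at most $m$, since $D_m=0$. A product with sides of size two gives a shattered set of pairs, so finite VC dimension implies level 1.

The lower bound of [PSC] assumes that all menus in $\mathbb R^k$ are allowed, that preferences are monotone ($x\gg x'$ implies $x\succ x'$), that some regular measure has full support, and that arbitrarily many pairs are strictly shattered. Completing these pairs to menus with dominated alternatives shows that the level is then at least 2.

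An *$r$-shortlist* is a product $\Lambda=\Lambda_1\times\dots\times\Lambda_N\subseteq A^N$ with every $|\Lambda_i|=r$. When covering patterns, we may use smaller sides and enlarge them arbitrarily.

**Lemma 3.2.** *If $D_r<\infty$, then for every $\mathbf x\in\mathcal X^N$ the set $T(\mathbf x)$ is covered by at most $M$ $r$-shortlists, where*
$$\log M\le(r+1)^2D_r\log^2(1+Nm).$$

*Proof.* See Section 6.2. ∎

### 3.2 Prediction from Shortlists

We first reduce prediction to a problem on a fixed sequence of menus. Given $T\subseteq A^N$, nature picks $s\in\operatorname{conv}T$ and draws $a_i\sim s_i$ independently. A *sequential rule*, possibly randomised, forms its forecast $q_i$ from $T$ and $a_1,\dots,a_{i-1}$.

**Lemma 3.3.** *Let $N=n+1$. Suppose that for each $T=T(\mathbf x)$, $\mathbf x\in\mathcal X^N$, some sequential rule satisfies $\frac1N\sum_i\mathbb E\,d(q_i,s_i)\le\rho$ for all $s\in\operatorname{conv}T$. Then $R_n(d)\le\rho$.*

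*Proof.* Fix a rule for each of the finitely many sets $T$. Insert the new menu among the observed menus at a uniformly random position $I\in\{1,\dots,N\}$, obtaining $\mathbf x$. Report the forecast $q_I$ of the rule for $T(\mathbf x)$. This uses only observed choices, and it is measurable by Lemma 3.1.

The sequence $\mathbf x$ has law $\pi^N$ and is independent of $I$. Given $\mathbf x$, the expected error is therefore the average in the hypothesis, with $s_i=\sigma(x^i)$. ∎

Let $u^\Lambda_i$ denote the uniform distribution on $\Lambda_i$. The next lemma deals with heterogeneity.

**Lemma 3.4.** *Let $r\ge2$ and let $\mathcal C$ be a collection of $r$-shortlists covering $T$. For every $s\in\operatorname{conv}T$ there is a single $\Lambda\in\mathcal C$ with*
$$\frac1N\sum_i\|u_i^\Lambda-s_i\|^2\le1-\frac1r .$$

*Proof.* Let $Y$ be a random element of $T$ with $Y_i\sim s_i$ for each $i$. Let $\Lambda$ be the first member of $\mathcal C$ containing $Y$. Then
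$$c_{ia}:=\mathbb P(a\in\Lambda_i)\ge s_{ia}.\tag{3.1}$$
It follows that
$$\mathbb E\|u_i^\Lambda-s_i\|^2=\frac1r-\frac2r\sum_a c_{ia}s_{ia}+\|s_i\|^2\le\frac1r+\Big(1-\frac2r\Big)\|s_i\|^2\le1-\frac1r,$$
where the last step uses $r\ge2$. Average over $i$ and select a realisation of $\Lambda$ that does at least as well as the mean. ∎

**Proposition 3.1.** *Let $N=n+1$, and suppose that every $T(\mathbf x)$, $\mathbf x\in\mathcal X^N$, is covered by at most $M$ $r$-shortlists.*

1. *If $r\ge2$ and $d$ is quadratic or Euclidean, then $R_n(d)\le v_d(r)+4\log M/N$.*
2. *For every $r\ge1$, $R_n(\mathrm{KL})\le\log r+2\sqrt{m\log M/(rN)}$.*

*Proof.* We use the following standard fact (Cesa-Bianchi and Lugosi [2006], Section 3.3). Suppose $\exp(-\eta\,\ell(q,a))$ is concave in $q$ for each $a$. Average $M'$ forecast sequences with weights proportional to the exponential of $-\eta$ times their past loss. Then, for every sequence of outcomes, the total loss exceeds that of the best forecast sequence by at most $\eta^{-1}\log M'$.

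For the first claim, take $\ell(q,a)=\|q-e_a\|^2$. The function $\exp(-\eta\|z\|^2)$ is concave where $2\eta\|z\|^2\le1$, so we may take $\eta=1/4$. Aggregate the sequences $u^\Lambda$ from the cover. For $a\sim s_i$ we have $\mathbb E\,\ell(q,a)=\|q-s_i\|^2+1-\|s_i\|^2$. Hence
$$\sum_i\mathbb E\|q_i-s_i\|^2\le\min_\Lambda\sum_i\|u_i^\Lambda-s_i\|^2+4\log M.$$
Lemmas 3.4 and 3.3 give the quadratic bound. The Euclidean bound follows from Jensen's inequality, because $\sqrt{v+t}\le\sqrt v+t$ for $v\ge1/2$ and $t\ge0$.

For the second claim, fix an integer $K\ge0$. To each $K$-tuple $\Lambda^1,\dots,\Lambda^K$ from the cover, associate the forecasts
$$g_{ia}=\frac{1+Z_{ia}}{m+rK},\qquad Z_{ia}=\#\{j:a\in\Lambda^j_i\}.$$
Draw the $\Lambda^j$ independently, as in (3.1), which holds for all $r\ge1$. Then $Z_{ia}$ is binomial with parameters $K$ and $c_{ia}$. When $c_{ia}>0$, this gives $\mathbb E(1+Z_{ia})^{-1}\le1/((K+1)c_{ia})$. By Jensen's inequality and (3.1),
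$$\mathbb E\sum_a s_{ia}\log\frac{s_{ia}}{g_{ia}}\le\log\frac{m+rK}{K+1}\le\log r+\frac m{r(K+1)}.$$
Some tuple therefore meets this bound on average over $i$. Aggregating the at most $M^K$ tuples with $\ell(q,a)=-\log q_a$ and $\eta=1$ yields
$$R_n(\mathrm{KL})\le\log r+\frac m{r(K+1)}+\frac{K\log M}N .$$
Take $K=\lfloor\sqrt{mN/(r\log M)}\rfloor$, or let $K\to\infty$ if $M=1$. ∎

## 4 Stochastic Choice Models

### 4.1 Stochastic Preferences

The following no-free-lunch bound allows unequal menu probabilities, which we will need in Section 4.2.

**Lemma 4.1.** *Suppose $T(\mathbf x)\supseteq L_1\times\dots\times L_N$, where every $|L_i|\ge2$. For each standard divergence and each probability vector $(p_1,\dots,p_N)$,*
$$R_n(d)\ge\sum_i p_i(1-p_i)^n\,v_d(|L_i|).$$

*Proof.* The menus are distinct, since a pattern makes the same choice at equal menus. Let $\pi$ give mass $p_i$ to $x^i$. Draw $y$ uniformly from the product, and use Lemma 3.1 to choose $\sigma$ with $\sigma(x^i)=e_{y_i}$ for all $i$.

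With probability $p_i(1-p_i)^n$, the new menu is $x^i$ and does not occur in the sample. On this event $y_i$ is uniform on $L_i$ and independent of the data. Now apply (2.1). ∎

**Proposition 4.1.** *Let $\Sigma_{\mathcal P}$ be a model as in Section 2, of level $r$. For each of the four standard divergences,*
$$R_n(d)\ge v_d(r)\ \text{ for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}R_n(d)=v_d(r).$$
*If $r\ge2$ and $d$ is quadratic or Euclidean, then*
$$R_n(d)\le v_d(r)+\frac{4(r+1)^2D_r\log^2\!\big(1+m(n+1)\big)}{n+1}.\tag{4.1}$$

*Proof.* The lower bound is trivial for $r=1$. For $r\ge2$ we have $D_{r-1}=\infty$. Lemma 4.1 with $p_i=1/N$ gives $R_n(d)\ge(1-1/N)^nv_d(r)$ for arbitrarily large $N$.

Lemma 3.2 and Proposition 3.1 give (4.1) and the KL limit. When $r=1$ the KL limit is zero, and Pinsker's inequality gives the other three limits. The TV upper bound for $r\ge2$ is proved in Section 4.3, at (4.3). ∎

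The bound (4.1) needs $r\ge2$. Binary choice with a random threshold has level 1, but it is the monotone regression problem, whose quadratic minimax rate is well known to be $n^{-2/3}$.

### 4.2 Sharpness

Consider a consumer who has $r$ uses for a bundle and values it at its best use. For $k\ge2$, let $\mathcal P_{r,k}$ consist of the preferences on $\mathbb R^k$ represented by
$$u(x)=\max_{j\le r}f_j(\theta_j\cdot x),$$
where $\theta_j\in\mathbb R^k_{++}$ and each $f_j:\mathbb R\to\mathbb R$ is continuous and strictly increasing.

**Proposition 4.2.** *Let $2\le r\le m$. The class $\mathcal P_{r,k}$ meets the hypotheses of the lower bound in [PSC] and has level $r$. For quadratic or Euclidean $d$ and $n\ge k$,*
$$\frac{(k-1)\big(v_d(m)-v_d(r)\big)^2}{4n}\ \le\ R_n(d)-v_d(r)\ \le\ \frac{4rk\log\big(em^2(n+1)/k\big)}{n+1}.$$
*If $r<m$, then $k-1\le D_r\le C_mk$, where $C_m$ depends only on $m$.*

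For fixed $m>r$, the dependence of (4.1) on $D_r/n$ is thus optimal up to logarithmic factors.

*Proof.* The preferences are continuous and monotone. Section 6.1 constructs a regular measure with full support, so Lemma 3.1(4) applies.

*Upper bounds.* Suppose $x_a$ is the unique best alternative in a menu, and let $j$ attain the maximum in $u(x_a)$. For $b\ne a$,
$$f_j(\theta_j\cdot x_b)\le u(x_b)<f_j(\theta_j\cdot x_a).$$
So $x_a$ uniquely maximises the index $\theta_j\cdot x$ in that menu.

Given $N\ge k$ menus, the hyperplanes $\{\theta:\theta\cdot(x^i_a-x^i_b)=0\}$ number at most $Nm^2$. They determine at most $(eNm^2/k)^k$ open cells. A small perturbation moves each $\theta_j$ into a cell and preserves its strict comparisons. Each $r$-tuple of cells gives a shortlist containing the corresponding maximisers. The patterns are therefore covered by
$$M\le(eNm^2/k)^{rk}$$
shortlists. Proposition 3.1 gives the upper bound on $R_n(d)$.

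A product with $N$ sides of size $r+1$ can be covered only if $(r+1)^N\le Mr^N$. This requires $(N/k)\log(1+1/r)\le r\log(em^2N/k)$. Hence $D_r\le C_mk$.

*Lower bounds.* Let $b_1,\dots,b_k$ be the standard basis of $\mathbb R^k$. For a constant $C$ chosen below, define menus
$$z^l_a=a\,b_l-\tfrac{a^2}2\,b_k\quad(1\le l<k),\qquad x^i_a=a\,b_1+\big(iC-\tfrac{ma^2}2\big)b_k\quad(1\le i\le N).$$
We claim that their patterns include
$$A^{k-1}\times\{1,\dots,r\}^N.\tag{4.2}$$

Fix $(t,y)$ in this product. Put $\theta_1=(t_1,\dots,t_{k-1},1)$, and $\theta_j=(jm,1,\dots,1)$ for $2\le j\le r$. Then $\theta_1\cdot z^l_a=at_l-a^2/2$ is uniquely maximised at $a=t_l$. Also, $\theta_j\cdot x^i_a$ is uniquely maximised at $a=j$. For $j=1$ this uses $t_1\le m$.

Call the menus $z^l$ tier 0 and the menu $x^i$ tier $i$, and set $y_0=1$. Choose $C$, independently of $(t,y)$, so large that every index value in tier $i$ lies in $I_i=[iC-C/3,\,iC+C/3]$. Choose $f_j$ to map $I_i$ into $(2i+1,2i+2)$ if $j=y_i$, and into $(2i,2i+1)$ otherwise. Strictly increasing piecewise linear functions with these properties exist. In tier $i$, utility is then determined by use $y_i$. This proves (4.2).

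Consequently the level is $r$, arbitrarily many pairs are strictly shattered, and $D_r\ge k-1$ if $r<m$.

Finally, let $\gamma=v_d(m)-v_d(r)$ and $p=\gamma/(2n)$. Give each $z^l$ probability $p$, and spread the remaining mass evenly over the $x^i$. Apply Lemma 4.1 and let $N\to\infty$:
$$R_n(d)\ge(k-1)p(1-np)\,v_d(m)+\big(1-(k-1)p\big)v_d(r)\ge v_d(r)+(k-1)p(\gamma-np).$$
The last term equals $(k-1)\gamma^2/(4n)$. ∎

**Applications** We compute the level of some familiar models.

1. *(Decisions under Uncertainty)* Let $X=\mathbb R^3$ and $u(x)=\min_{p\in P}p\cdot x$, where $P$ is a compact convex set of priors on three states. Basu and Echenique [2020] show that this class has infinite VC dimension. We show that its level is $m$.

   Take $Nm$ distinct priors $p^{i,a}$ on a circle in the interior of the simplex. Using the tangent at $p^{i,a}$, choose an act $x^i_a$ whose expectation is zero under $p^{i,a}$ and positive under the other chosen priors. Given $y\in A^N$, let $P$ be the convex hull of $\{p^{i,a}:a\ne y_i\}$. In menu $i$, act $y_i$ has positive utility and the other acts have utility zero.

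   Translate $P$ by a small random vector $\xi$, uniform on a disc parallel to the simplex. This adds $\xi\cdot x$ to $u(x)$ and preserves the choices $y$. Acts that differ by a nonzero constant never tie, and other distinct acts tie with probability zero. The resulting measure is regular, so $T(\mathbf x)=A^N$.

   By Proposition 4.1 and $D_m=0$, the minimax Euclidean error is exactly $\sqrt{1-1/m}$ for every $n$. The same holds for any larger class, such as all monotone convex continuous preferences on $\mathbb R^3$.

2. *(Single-peaked Preferences)* Let $X=\mathbb R$, and let utility be continuous, strictly increasing up to a peak and strictly decreasing after it. A voter chooses one of the two alternatives adjacent to her peak. Hence $Nm+1$ two-element shortlists cover the patterns on $N$ menus.

   Take menus $(-2-\delta_i,\,-2+\delta_i,\,2-\delta_i,\,2+\delta_i,\,5,6,\dots)$, truncated to length $m$, with distinct $\delta_i\in(0,1)$. Small perturbations of $-|x+2|$ realise all of $\{1,2\}^N$. If $m\ge4$, small perturbations of $-|x-2|$ realise all of $\{3,4\}^N$. To obtain regular measures, normalise utility to zero at the peak and multiply it on the left of the peak by an atomless random factor close to one.

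   The level is therefore 2, and Proposition 3.1 gives minimax Euclidean error $1/\sqrt2+O(\log(nm)/n)$.

3. *(Single-dipped Preferences)* Reverse the preferences of the previous example. Only the two extremes of a menu can be chosen, so one shortlist suffices. On menus with extremes $-i$ and $i$, these choices can be combined freely, with ties removed as before. The level is 2, and the minimax Euclidean error is exactly $1/\sqrt2$ for every $n$.

### 4.3 Scoring Rules

A scoring rule $S$ pays $S_a(q)$ when the forecast is $q$ and $a$ is chosen. It is incentive compatible if $q=s$ maximises $S(q)\cdot s$. Its divergence is $d_S(q,s)=S(s)\cdot s-S(q)\cdot s$.

In this section, $d\ge0$ is any bounded Borel divergence with $d(s,s)=0$ that is Lipschitz in $s$, uniformly in $q$. Every $L^p$ metric qualifies. So does $d_S$ for every bounded Borel incentive compatible $S$, since $S(s)\cdot s$ is a supremum of uniformly Lipschitz linear functions.

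**Definition 4.1.** A nonempty family $\mathcal L$ of nonempty subsets of $A$ is *jointly shattered* if for every $N$ there is $\mathbf x\in\mathcal X^N$ with $L^N\subseteq T(\mathbf x)$ for all $L\in\mathcal L$.

Repeating one menu shows that such a family always exists. Suppose that, for each $L\in\mathcal L$, a fraction $w_L$ of the population chooses within $L$. The possible market shares form the set
$$B(w)=\Big\{\sum_{L\in\mathcal L}w_Ls_L:\ s_L\in\Delta(L)\Big\},$$
which is familiar from the theory of random sets (Artstein [1983]). Define
$$V_d(\mathcal L)=\sup\ \inf_{q\in\Delta(A)}\mathbb E\,d(q,s).$$
The supremum is over random pairs $(w,s)\in\Delta(\mathcal L)\times\Delta(A)$ with $s\in B(w)$ and $\mathbb E[s\mid w]=\mathbb Es$ almost surely. The last condition says that average shares reveal nothing about $w$.

**Proposition 4.3.** *For a model as in Section 2 and a divergence $d$ as above, let $V$ be the maximum of $V_d(\mathcal L)$ over jointly shattered families. Then $R_n(d)\ge V$ for all $n$, and $R_n(d)\to V$. In particular, for fixed $m$ and $d$, only finitely many limits occur as the model varies.*

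*Proof.* See Section 6.3. ∎

We can now complete the proof of Proposition 4.1. In a model of level $r$, every member of a jointly shattered family has at most $r$ elements. Given a feasible pair $(w,s)$, write $s=\sum_Lw_Ls_L$. Taking the lexicographically least decomposition makes this measurable. Put $q_L=\mathbb E[s_L\mid w]$ and $p=\mathbb Es$, so that $p=\sum_Lw_Lq_L$. Using convexity twice,
$$\mathbb E[\mathrm{TV}(p,s)\mid w]\le\sum_Lw_L\sum_{a\in L}q_{La}\,\mathrm{TV}(q_L,e_a)=\sum_Lw_L\big(1-\|q_L\|^2\big)\le1-\frac1r.\tag{4.3}$$
Thus $V\le1-1/r$ for total variation, as required.

For other divergences the finer invariant is needed. Let $m\ge4$, and consider the Manski score that pays one if the chosen alternative is among the two with the highest forecasts, with ties broken in a fixed order. For single-dipped preferences the error is zero, since the analyst can name the two extremes.

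Single-peaked preferences have the same level, but $\{1,2\}$ and $\{3,4\}$ are jointly shattered. Let $w=(1/2,1/2)$ and $s=(e_a+e_b)/2$, with $a$ uniform on $\{1,2\}$ and $b$ uniform on $\{3,4\}$. An informed forecaster earns 1, while any fixed forecast earns at most $1/2$ on average. So the limit is at least $1/2$. It equals $1/2$, because $\mathbb E\,d_S(p,s)\le\mathbb E\,\mathrm{TV}(p,s)$ for $p=\mathbb Es$, and (4.3) applies.

This error is due entirely to heterogeneity. If one voter made all $N$ choices, without ties, we could name the two alternatives that appear most often in the shortlists consistent with her past choices. Each miss would eliminate at least a third of those shortlists. There would be at most $\log_{3/2}(Nm+1)$ misses.

### 4.4 Prediction within the Model

Let $R^\Sigma_n$ be the minimax Euclidean error when we require $\hat\sigma(z^n)\in\Sigma_{\mathcal P}$, as the formal definition in [PSC] does.

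**Proposition 4.4.**

1. *For $\mathcal P_{2,k}$ and every $m\ge2$, we have $R_n^\Sigma\to1/\sqrt2$.*
2. *For each $c\in[1/\sqrt2,\sqrt2)$ there is a model of level 2, on a restricted set of binary menus, with $R^\Sigma_n=c$ for all $n$.*

*Proof.* See Section 6.3. ∎

The method in the first part is the empirical score maximiser of [PSC], fitted to the misspecified submodel of linear preferences. The second part shows that Proposition 4.1 can fail if forecasts must belong to the model.

## 5 Conclusion

With a fixed menu size and unrestricted forecasts, one integer determines the limiting minimax error of a random preference model under the four standard divergences. Predictability and the constant $1/\sqrt2$ correspond to its first two values. Data reduce the worst case error at every level below $m$, even when the model is not predictable. We do not know whether the logarithmic factors in (4.1) can be removed, and we make no claim about the computational efficiency of the general methods.

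## References

[PSC] *Prediction and Stochastic Choice.* Manuscript.

Noga Alon, Steve Hanneke, Ron Holzman, and Shay Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

Zvi Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46:313–324, 1983.

Pathikrit Basu and Federico Echenique. On the falsifiability and learnability of decision theories. *Theoretical Economics*, 15(4):1279–1305, 2020.

Marco Bressan, Nataly Brukhim, Nicolò Cesa-Bianchi, Emmanuel Esposito, Yishay Mansour, Shay Moran, and Maximilian Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.

Nataly Brukhim, Amit Daniely, Yishay Mansour, and Shay Moran. Multiclass boosting: Simple and intuitive weak learning criteria. In *NeurIPS*, 2023.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

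Moses Charikar and Chirag Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

Amit Daniely, Michael Schapira, and Gal Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. In *STOC*, 2015.

David Haussler, Nick Littlestone, and Manfred Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

Wen Huang and Xiangdong Ye. Combinatorial lemmas and applications to dynamics. *Advances in Mathematics*, 220(6):1689–1716, 2009.

David Kerr and Hanfeng Li. Independence in topological and C\*-dynamics. *Mathematische Annalen*, 338:869–926, 2007.

Chirag Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.

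## 6 Appendix

### 6.1 Technical

*Proof of Lemma 3.1.* For regular $\mu$, the sets $Q(\mathbf x,y)$ partition $\mathcal P$ up to a null set. This gives part 2 and one inclusion in part 1. The other inclusion holds because regularity is preserved by conditioning on a set of positive measure and by finite mixtures.

By continuity of preferences and Fatou's lemma, $\mu(Q(\mathbf x,y))$ is lower semicontinuous in $\mathbf x$. Hence $\{\mathbf x:y\in T(\mathbf x)\}$ is a union of relatively open sets, which gives part 3. Part 4 holds because $Q(\mathbf x,y)$ is open. ∎

The measures in our examples are images of measures on parameters. To justify this, let $u(x,\omega)$ be jointly continuous, with $\omega$ in a metric space. For compact $F\subseteq X\times X$, the relation $\succsim_\omega$ misses $F$ exactly when
$$\max_{(x,x')\in F}\,[u(x,\omega)-u(x',\omega)]<0.$$
This is an open condition on $\omega$. Events of this form generate the Borel sets of the closed convergence topology, so $\omega\mapsto\ \succsim_\omega$ is Borel.

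If the preferences are monotone on $\mathbb R^k$, then $\succsim_\omega$ meets an open set only if that set contains a strictly ranked pair. Meeting an open set is then also an open condition, and the map is continuous (compare [PSC], Lemma 6.2).

For $\mathcal P_{r,k}$, give the continuous strictly increasing functions the topology of locally uniform convergence. Draw the following independently:

- each $\theta_j$ from a positive density on $\mathbb R^k_{++}$;
- each $g_j$ from a distribution charging every member of a countable dense set of these functions;
- each $\xi_j$ from the standard normal distribution.

Set $f_j=g_j+\xi_j$. A tie between $x\ne x'$ requires $f_j(\theta_j\cdot x)=f_l(\theta_l\cdot x')$ for some $j,l$. For $j=l$ this has probability zero because $\theta_j$ has a density. For $j\ne l$ it has probability zero because $\xi_j-\xi_l$ has a density. The induced measure is regular, and by continuity it has full support in $\mathcal P_{r,k}$.

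### 6.2 Proofs from Section 3

We prove a covering lemma that also serves for Proposition 4.3. Let $\kappa\ge2$. For each $i\le N$, let $\mathcal F_i$ be a family of nonempty *forbidden* subsets of $A$, each of size at most $\kappa$.

A *box* of $U\subseteq A^N$ is a set of coordinates $I$ together with sets $L_i\in\mathcal F_i$, $i\in I$, such that $\prod_{i\in I}L_i\subseteq U|_I$. A nonempty $U$ has one box with $I=\emptyset$. The empty set has no boxes.

**Lemma 6.1.** *Suppose $T\ne\emptyset$ has $\beta$ boxes, and put $J=\kappa\log\beta$. There are at most $\sum_{j\le J}\binom Njm^j$ sequences $(\Lambda_1,\dots,\Lambda_N)$ of subsets of $A$ with the following properties.*

1. *No $\Lambda_i$ contains a member of $\mathcal F_i$.*
2. *For each $y\in T$, one of the sequences has $y_i\in\Lambda_i$ for all but at most $J$ coordinates.*

*If no forbidden set is a singleton, the sequences can be chosen so that there are no exceptional coordinates.*

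*Proof.* Let $\beta_i(U)$ count the boxes of $U$ with $I\subseteq\{i,\dots,N\}$. Read $y\in T$ from left to right, starting with $U=T$. At step $i$, let $U_a=\{y'\in U:y'_i=a\}$ and
$$\Lambda_i=\{a:\ \beta_{i+1}(U_a)>(1-1/\kappa)\,\beta_i(U)\}.$$
If $y_i\notin\Lambda_i$, record the pair $(i,y_i)$ and replace $U$ by $U_{y_i}$. Otherwise leave $U$ unchanged.

The count $\beta_i(U)$ never increases from one step to the next. At a recorded step it is multiplied by at most $1-1/\kappa$. It stays at least 1, because $y\in U$. Hence at most $J$ pairs are recorded. The record determines the whole sequence $(\Lambda_i)$, which gives the bound on the number of sequences and property 2.

For property 1, suppose $L\in\mathcal F_i$ and $L\subseteq\Lambda_i$. Write $b=\beta_i(U)$ and $b'=\beta_{i+1}(U)$. Every box of $U_a$ is a box of $U$. For $a\in L$, the set $U_a$ lacks fewer than $b'-(1-1/\kappa)b$ of the boxes counted by $b'$, and this quantity is positive. Since $|L|\le\kappa$, the number of these boxes common to all $U_a$, $a\in L$, is greater than
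$$b'-\kappa\big(b'-(1-1/\kappa)b\big)=(\kappa-1)(b-b')\ge b-b'.$$
Adding the side $L$ at coordinate $i$ turns each common box into a distinct box of $U$ whose first coordinate is $i$. There are only $b-b'$ such boxes, a contradiction.

If no singleton is forbidden, replace $\Lambda_i$ by $\{y_i\}$ at each recorded coordinate. The record still determines the sequence. ∎

*Proof of Lemma 3.2.* Forbid all sets of size $\kappa=r+1$. By Lemma 3.1(2), a box of $T(\mathbf x)$ has at most $D_r$ coordinates. Hence
$$\beta\le(1+Nm^{r+1})^{D_r}\le(1+Nm)^{(r+1)D_r}.$$
Lemma 6.1 gives a cover by at most $(1+Nm)^J$ products with sides of size at most $r$, where $J\le(r+1)^2D_r\log(1+Nm)$. ∎

### 6.3 Proofs from Section 4

Proposition 4.3 needs two lemmas. The first gives an approximate cover whose sides come from jointly shattered families.

**Lemma 6.2.** *For each $\delta>0$, the following holds for all sufficiently large $N$ and all $\mathbf x\in\mathcal X^N$. There are a set $G\subseteq\{1,\dots,N\}$, jointly shattered families $\mathcal L_i$ for $i\in G$, and a collection $\mathcal C\subseteq\prod_{i\in G}\mathcal L_i$ such that*

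1. *$|G|\ge(1-\delta)N$ and $\log|\mathcal C|\le\delta N$;*
2. *for each $y\in T(\mathbf x)$, some $\Lambda\in\mathcal C$ has $y_i\in\Lambda_i$ for all but at most $\delta N$ of the $i\in G$.*

*Proof.* Write $T=T(\mathbf x)$. Call a nonempty $L\subseteq A$ *free* on a set of coordinates $H$ if $L^H\subseteq T|_H$. Freeness passes to subsets of $H$. Since there are finitely many families, there is $N_0$, depending only on the model, such that any family whose members are all free on a common set of $N_0$ coordinates is jointly shattered.

Fix $0<\eta<2^{-m}$. While more than $\eta N$ coordinates are unassigned, form a block as follows. Start with the set $H$ of all unassigned coordinates. If some $L$ is not free on $H$ but is free on a subset of size greater than $\eta|H|$, replace $H$ by that subset. Repeat until no such $L$ exists, and then declare $H$ a block.

Each replacement increases the number of free sets, so there are at most $2^m$ replacements. Every block therefore has size at least $\eta^{2^m+1}N$, which exceeds $N_0$ for large $N$.

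Let $G$ be the union of the blocks. For $i$ in a block $H$, let $\mathcal L_i$ be the family of sets free on $H$. Any pattern repeats some choice on at least $|H|/m>\eta|H|$ coordinates of $H$. By the stopping rule, that singleton is free on $H$. Thus $\mathcal L_i$ is nonempty, and it is jointly shattered.

At coordinate $i$, forbid every nonempty set outside $\mathcal L_i$. By the stopping rule, a box of $T|_G$ uses any one forbidden set on at most $\eta|H|$ coordinates of a block $H$. It therefore has at most $\alpha N$ coordinates, where $\alpha=2^m\eta$. We use the standard estimate
$$\sum_{j\le tN}\binom Njc^j\le(ec/t)^{tN}\qquad(c\ge1,\ 0<t\le1).$$
It gives $\log\beta\le\alpha N\log(e2^m/\alpha)$.

Apply Lemma 6.1 with $\kappa=m$, and put $t=m\alpha\log(e2^m/\alpha)$. As $\eta\to0$, we have $t\to0$. For small $\eta$ we obtain at most $(em/t)^{tN}$ sequences, with at most $tN$ exceptions for each pattern. Each $\Lambda_i$ is empty or belongs to $\mathcal L_i$. Replace empty sets by a fixed member of $\mathcal L_i$, and take $\eta$ small enough. ∎

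The second lemma shows that $V$ is stable when its constraints are slightly violated.

**Lemma 6.3.** *For each $\varepsilon>0$ there is $C<\infty$ with the following property. Let $\mathcal L$ be jointly shattered, and let $(w,p,s)\in\Delta(\mathcal L)\times\Delta(A)^2$ be random with $\mathbb E[s\mid w,p]=p$. Then*
$$\inf_q\mathbb E\,d(q,s)\le V+\varepsilon+C\Big(\mathbb E\|p-\mathbb Ep\|^2+\mathbb E\operatorname{dist}(s,B(w))^2\Big).$$

*Proof.* Suppose not. The divergence is bounded and there are finitely many families. So for one $\mathcal L$ there is a sequence of laws whose left sides exceed $V+\varepsilon$, while the term in parentheses tends to zero. Pass to a weak limit along a subsequence.

The function $\operatorname{dist}(s,B(w))$ is continuous. In the limit, therefore, $s\in B(w)$ almost surely and $p$ is constant. The identities $\mathbb E[(s-p)g(w)]=0$ for continuous $g$ also pass to the limit, so $\mathbb E[s\mid w]=p$. The limit is thus feasible in the definition of $V_d(\mathcal L)$. But each $d(q,\cdot)$ is continuous, so the limit has $\mathbb E\,d(q,s)\ge V+\varepsilon$ for every $q$. This is a contradiction. ∎

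*Proof of Proposition 4.3.*

*Lower bound.* Fix a jointly shattered $\mathcal L$ and a feasible pair $(w,s)$. If $\mathcal L$ contains only singletons, then $s$ is a function of $w$ and hence constant, so $V_d(\mathcal L)=0$.

Otherwise take $N$ menus as in Definition 4.1. They are distinct, and we let $\pi$ be uniform on them. Draw $w$, and then draw $s_1,\dots,s_N$ independently from the law of $s$ given $w$.

The resulting sequence belongs to $\operatorname{conv}T(\mathbf x)$. To see this, write $s_i=\sum_Lw_Ls_{i,L}$. Draw $L\sim w$ and then $y_i\sim s_{i,L}$ independently. The pattern $y$ lies in $L^N\subseteq T(\mathbf x)$ and has marginals $s_i$. By Lemma 3.1, some $\sigma$ in the model has $\sigma(x^i)=s_i$ for all $i$.

With probability at least $1-(n+1)^2/N$, the $n$ observed menus and the new menu are all distinct. Condition on such menus. Given $w$ and the shares at the new menu, the observed choices are independent with common law $\mathbb E[s\mid w]=\mathbb Es$. They are therefore independent of those shares, and the expected error is at least $\inf_q\mathbb E\,d(q,s)$. Letting $N\to\infty$ and taking suprema gives $R_n(d)\ge V$.

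*Upper bound.* Fix $\varepsilon>0$ and take $C$ from Lemma 6.3. Choose a positive integer $K$, and then $\delta>0$, so that
$$C(1/K+2\delta+2K\delta)+\delta\sup d\le\varepsilon.$$
Let $N$ be large and $T=T(\mathbf x)$. Take $G$, $\mathcal L_i$ and $\mathcal C$ from Lemma 6.2.

We first give each $s\in\operatorname{conv}T$ a short description. Let $Y\in T$ be random with marginals $s_i$, and let $\Lambda\in\mathcal C$ be the sequence assigned to $Y$. For $i\in G$, put $Y'_i=Y_i$ if $Y_i\in\Lambda_i$, and $Y'_i=\min\Lambda_i$ otherwise.

Take $K$ independent copies of $(\Lambda,Y')$. Let $w_i$ be the empirical distribution of the $K$ sets $\Lambda_i$, and let $s'_i$ be the average of the $K$ vectors $e_{Y'_i}$. Then $s_i'\in B(w_i)$. Splitting the error into variance and squared bias gives
$$\mathbb E\|s'_i-s_i\|^2\le1/K+2\,\mathbb P(Y_i\notin\Lambda_i).$$
We can therefore fix a realisation $W=W(s)\in\mathcal C^K$ with
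$$\sum_{i\in G}\operatorname{dist}(s_i,B(w_i))^2\le(1/K+2\delta)N.\tag{6.1}$$

Now give $s$ any finitely supported prior on $\operatorname{conv}T$. Given $s$, draw $a_i\sim s_i$ independently. Let $h_i=(a_1,\dots,a_{i-1})$, and put
$$p_i=\mathbb E[s_i\mid h_i,W],\qquad\bar p_i=\mathbb E[s_i\mid h_i].$$
These are the laws of $a_i$ given $(h_i,W)$ and given $h_i$, respectively. By Pinsker's inequality and the chain rule for mutual information,
$$\sum_i\mathbb E\|p_i-\bar p_i\|^2\le2\,I(W;a_1,\dots,a_N)\le2K\log|\mathcal C|\le2K\delta N.\tag{6.2}$$

Given $h_i$, both $w_i$ and $p_i$ are functions of $W$. So for $i\in G$, Lemma 6.3 applies to the conditional law of $(w_i,p_i,s_i)$ given $h_i$. Use (6.1) and (6.2) on $G$, and the bound $\sup d$ off $G$. This gives
$$\frac1N\sum_i\mathbb E\Big[\inf_q\mathbb E[d(q,s_i)\mid h_i]\Big]\le V+2\varepsilon.$$

By the Arzelà–Ascoli theorem, there is a finite set of forecasts $q'$ such that every $d(q,\cdot)$ is uniformly within $\varepsilon$ of some $d(q',\cdot)$. Only finitely many deterministic sequential rules use these forecasts. Against every finitely supported prior, one of them has average error at most $V+3\varepsilon$.

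The minimax theorem, for a bounded game in which one player has finitely many strategies, now gives a mixture of these rules with average error at most $V+3\varepsilon$ for every $s\in\operatorname{conv}T$. By Lemma 3.3, $R_n(d)\le V+3\varepsilon$ for all large $n$. ∎

*Proof of Proposition 4.4.*

*Part 1.* The lower bound follows from Proposition 4.2. Let $\Sigma_{\rm lin}$ be the model generated by linear preferences with positive weights. It is a convex subset of the model generated by $\mathcal P_{2,k}$.

Proposition 4.1 of [PSC] shows that the quadratic scores of a model whose preference class has finite VC dimension form a uniform Glivenko–Cantelli class. This applies to $\Sigma_{\rm lin}$. Maximising the empirical score over $\Sigma_{\rm lin}$, to within $1/n$, therefore has expected quadratic error at most
$$\inf_{\tau\in\Sigma_{\rm lin}}\|\tau-\sigma\|^2_{L^2(\pi)}+o(1),$$
uniformly in $\pi$ and $\sigma$. By Jensen's inequality, it suffices to bound this infimum by $1/2$.

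Consider one preference in $\mathcal P_{2,k}$, with indices $\theta_1,\theta_2$, that has a unique choice $a(x)$ at $\pi$-almost every menu. Define $\tau\in\Sigma_{\rm lin}$ by selecting either index with probability $1/2$ and perturbing it uniformly in a small ball. The choice $a(x)$ uniquely maximises one of the two indices. Once the radius is small enough, depending on $x$, we thus have $\tau_{a(x)}(x)\ge1/2$ and
$$\|\tau(x)-e_{a(x)}\|^2\le2\big(1-\tau_{a(x)}(x)\big)^2\le1/2.$$
By the reverse Fatou lemma, the choice function of this preference has $L^2(\pi)$ distance at most $1/\sqrt2$ from $\Sigma_{\rm lin}$.

Now draw $K$ preferences independently from the population. By Fubini's theorem, almost surely each has a unique choice at $\pi$-almost every menu. The average of their choice functions has expected squared distance at most $1/K$ from $\sigma$. By convexity and the triangle inequality, $\sigma$ has distance at most $2^{-1/2}+K^{-1/2}$ from $\Sigma_{\rm lin}$. Let $K\to\infty$.

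*Part 2.* Write $c=\sqrt2(1-\alpha)$, with $0<\alpha\le1/2$. Let $X=[0,1]\times\{1,2\}$, and allow only the menus $((t,1),(t,2))$, which we identify with $t$. Utilities are $u(t,1)=0$ and $u(t,2)=f(t)$, where $f$ is continuous and $\{f>0\}$ has Lebesgue measure at most $\alpha$.

Any choices on finitely many distinct menus are realised strictly by a function $f$ that equals $-1$ outside small intervals. Adding a small atomless random constant to $f$ gives a regular measure. So the level is 2.

For $U$ uniform on $[0,1]$, the random function $f(t)=\cos(2\pi(t-U))-\cos(\pi\alpha)$ gives $\sigma_2\equiv\alpha$. Reporting this member of the model guarantees error at most $\sqrt2(1-\alpha)$.

Conversely, Fubini's theorem shows that every member of the model satisfies $\int_0^1\sigma_2(t)\,dt\le\alpha$. Let the menu distribution be uniform on $N$ independent uniform points of $[0,1]$, and let the true population choose alternative 2 at all of them. With probability at least $1-n/N$, the new menu does not occur in the sample. On this event it is uniform on $[0,1]$ and independent of the data. The expected error is therefore at least $(1-n/N)\sqrt2(1-\alpha)$. Letting $N\to\infty$ completes the proof. ∎
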